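\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prb}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Quantum algorithms and lower bounds\\ for operator scaling and tensor scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator scaling and tensor scaling are the non-commutative versions of matrix scaling. The input consists of $k$ tensors of order $d$ and side length $n$ (matrices, if $d=2$). The goal is a change of basis in each tensor factor that makes all marginals $\eps$-close to uniform in trace norm.

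We show that the quantum query complexity of these problems is
\[
\widetilde\Theta\bigl(n^d\cdot\min\{k,\sqrt{kn}/\eps\}\bigr),
\]
whereas their classical query complexity is $\Theta(kn^d)$. This holds for every fixed $d\ge2$, for scalable inputs with integer entries of polylogarithmic bit length, and for $\eps$ between $n^{-1/2}$ and a small constant. For $d=2$ the lower bounds assume that $k$ is at least logarithmic in $n$. In this range, quantum computers give a polynomial speed-up when $k$ is polynomially larger than $n/\eps^2$, and save at most a constant factor in queries for a single tensor of order $d\geq3$.

The upper bound holds for all $\eps$. Given a lower bound on the capacity, it extends to products of general linear groups acting on mixed tensors of fixed order, with arbitrary target spectra. For $m$-entry matrix scaling and balancing it gives $\Ot(\sqrt{mn}/\eps)$ queries. For operator and tensor scaling with constant $\eps$ and $k\ge n$, the number of arithmetic operations is also optimal up to polylogarithmic factors.
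\end{abstract}

\section{Introduction}

\subsection{Operator scaling and tensor scaling}

In matrix scaling one multiplies a non-negative matrix on both sides by diagonal matrices, in order to reach prescribed row and column sums. In \emph{operator scaling}~\cite{Gur04} the multipliers need not be diagonal. Given $n\times n$ matrices $A_1,\dots,A_k$, one looks for invertible $L$ and $R$ such that the matrices $B_i=LA_iR$ satisfy
\[
\sum_i B_iB_i^\dagger\approx I/n\qquad\text{and}\qquad\sum_i B_i^\dagger B_i\approx I/n .
\]
In \emph{tensor scaling}~\cite{BGO+18} the matrices are replaced by tensors of order $d$, and there is one invertible matrix for each tensor factor. In both cases we call the $k$ input tensors \emph{slices}.

Operator scaling underlies polynomial-time algorithms for non-commutative rational identity testing~\cite{GGOW20} and for Brascamp--Lieb constants~\cite{GGOW18}. Tensor scaling brings multipartite quantum states into a normal form under local filtering, and it is the analytic approach to the null-cone problem of invariant theory. Both belong to a general theory of optimization over groups~\cite{BFG+19}, whose commutative cases include matrix scaling and matrix balancing.

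\subsection{Known algorithms}

The standard classical method normalizes one marginal at a time~\cite{Gur04,GGOW20,BGO+18}. There are also geodesic first- and second-order methods~\cite{AZGL+18,BFG+19,DSW26}. All of these read the entire input.

Quantum algorithms for scaling were introduced by van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf~\cite{AGL+21}. They scale or balance a matrix with $m$ non-zero entries to $\ell_1$-error $\eps$ in time $\Ot(\sqrt{mn}/\eps^4)$, and they show that scaling needs $\Omega(\sqrt{mn})$ queries. Faster summation lowers $\eps^{-4}$ to $\eps^{-3}$, and a second-order method achieves $\Ot(n^{1.5}/\eps)$ for entrywise-positive matrices~\cite{GN22,AGN24,Nie24}. The quantum Sinkhorn algorithm has also been extended to non-negative arrays~\cite{ASA+26}. These results all concern diagonal scalings.

The closest non-commutative result is the case $d=1$, which amounts to approximating a sum of $k$ rank-one matrices. Apers and Gribling~\cite{AG23}, building on~\cite{AW22}, do this with $\Ot(\sqrt{kn}/\eps)$ queries to the slices. For $d\ge2$ each marginal depends on the unknown scalings of the other factors, and we know of no earlier quantum algorithm or lower bound beyond those inherited from matrix scaling. Table~\ref{tab} gives an overview.

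\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Classical & Earlier quantum & This paper\\
\hline
Matrix scaling, balancing & $\Theta(m)$ & $\Ot(\sqrt{mn}/\eps^3)$ & $\Ot(\sqrt{mn}/\eps)$\\
Operator scaling & $\Theta(kn^2)$ & -- & $\widetilde\Theta(n^2\min\{k,\sqrt{kn}/\eps\})$\\
Tensor scaling & $\Theta(kn^d)$ & -- & $\widetilde\Theta(n^d\min\{k,\sqrt{kn}/\eps\})$\\
\hline
\end{tabular}
\caption{Number of queries to input entries. The last two rows hold under the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first row also hides logarithms of the smallest non-zero entry.}
\label{tab}
\end{table}

\subsection{First contribution: a quantum algorithm for non-commutative scaling}

\begin{thm}\label{thm:upper}
Fix $d\ge2$ and let $\eps\in(0,1)$. Consider a scalable tuple of $k$ slices in $(\C^n)^{\otimes d}$ whose entries are integers of $\mathrm{polylog}(kn)$ bits. A quantum algorithm can find an $\eps$-scaling with probability at least $2/3$ using $\Ot(n^d\min\{k,\sqrt{kn}/\eps\})$ queries to the entries. If $\eps$ is constant and $k\geq n$, then $\Ot(n^d\sqrt{kn})$ arithmetic operations suffice as well.
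\end{thm}

This is a special case of Theorem~\ref{thm:general}, which also covers sparse slices, non-uniform targets and actions by conjugation.

A direct quantum implementation of alternating scaling would take about $\eps^{-2}$ iterations and search the input in each of them. Our whole algorithm costs about as much as \emph{one} approximation of one marginal by the method of~\cite{AG23}. It rests on two ideas.

First, we replace the usual convex potential by a random convex \emph{surrogate}, which near any given scaling depends on few slices. The group has dimension about $n^2$. Nevertheless, we show that $\Ot(n/\gamma^2)$ active slices give additive error $\gamma$ at all relevant scalings simultaneously, however ill-conditioned they are. The reason is that the norms of the scaled slices can be reproduced by matrices with very few rows.

Second, we run steepest descent in the operator norm on a sequence of increasingly accurate surrogates. A new quantum search is needed only after the iterate has travelled a constant distance. Convexity shows that on the surrogate of accuracy $\gamma$ it travels a distance $\Ot(\gamma/\eps)$. Each search costs $\Ot(\sqrt{kn}/\gamma)$ slices, so $\gamma$ cancels.

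Several ingredients are familiar from other settings. These are sampling with fixed random thresholds~\cite{DLT07}, random projections as a tool for generalization bounds~\cite{AV06}, steepest descent in the operator norm~\cite{CCC15}, and Grover search for an implicitly defined sample~\cite{AW22}. For matchings, Assadi~\cite{Ass24} obtains $\Ot(1/\eps)$ rounds of sampling by a different method.

\subsection{Second contribution: a matching lower bound}

\begin{thm}\label{thm:lower}
Fix $d\ge2$. There are constants $\eps_0,C>0$ such that the following holds for large $n$ and $n^{-1/2}\le\eps\le\eps_0$. Let $k\ge1$ if $d\ge3$, and let $k\ge C\ln n$ if $d=2$. Every quantum algorithm that finds, with probability at least $2/3$, an $\eps$-scaling of each scalable $k$-tuple with integer entries of $O(\log kn)$ bits makes
\[
\Omega\bigl(n^d\min\{k,\sqrt{kn}/\eps\}\bigr)
\]
queries to the entries. Every such classical algorithm makes $\Omega(kn^d)$ queries.
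\end{thm}

As in~\cite{AGL+21}, we show that a scaling reveals most of a hidden bit string. We pack $n/\eps^2$ bits into small complete bipartite graphs, in the style of the sparsification lower bound of~\cite{AW22}. The factor $n^d$ needs a new argument. A non-diagonal scaling can magnify a linear combination of entries that nearly cancels. Using this, we hide each bit so that a constant fraction of a slice must be queried to learn anything about it.

For $k\le n^2$, the two theorems settle the query complexity for all $\eps\le\eps_0$, since the lower bound is already linear in the input size at $\eps=n^{-1/2}$. We leave open the range $k>n^2$, $\eps<n^{-1/2}$. We also obtain no speed-up for deciding scalability exactly.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problems and the model. Section~\ref{sec:alg} analyzes the algorithm in terms of two subroutines, which Section~\ref{sec:sub} implements. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app} proves the uniform approximation lemma.

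\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

The order $d$ is fixed, and all constants may depend on it. The notation $\Ot$ hides powers of the logarithms of $k$, $n$, $1/\eps$ and the parameter $\Delta$ introduced below. We write $\norm\cdot$ for the Euclidean norm of tensors and tuples, and for the operator norm of matrices acting on them. The trace norm is $\norm\cdot_1$ and the Frobenius norm is $\norm\cdot_F$.

We use the following form of the Johnson--Lindenstrauss lemma.

\begin{lem}\label{lem:JL}
Let $u_1,\dots,u_k$ be tensors of order $d$, and let $\delta,\beta\in(0,1]$. Let $\Gamma_1,\dots,\Gamma_d$ be independent complex Gaussian matrices with $r=\Theta(\ln(2k/\beta)/\delta^2)$ rows and entries of variance $1/r$, where the constant is sufficiently large. With probability at least $1-\beta$, each $\norm{(\Gamma_1\otimes\dots\otimes\Gamma_d)u_i}^2$ is within a factor $e^{\delta}$ of $\norm{u_i}^2$.
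\end{lem}
\begin{proof}
For a fixed non-zero matrix $A$, the ratio $\norm{\Gamma A}_F^2/\norm A_F^2$ is a convex combination of normalized $\chi^2$-variables with $2r$ degrees of freedom. It is therefore within a factor $e^{\delta/d}$ of $1$, except with probability $2e^{-\Omega(r\delta^2)}$. Apply this to one tensor factor at a time and take a union bound.
\end{proof}

\subsection{Scaling problems}

Let $v=(v_1,\dots,v_k)$ with $v_i\in(\C^n)^{\otimes d}$. Its $j$-th \emph{marginal} $\sigma_j(v)$ is the partial trace of $\sum_iv_iv_i^\dagger$ over all factors except the $j$-th.

\begin{prb}[Tensor scaling]\label{prb:tensor}
Find invertible $g_1,\dots,g_d$ such that $u=(g_1\otimes\dots\otimes g_d)v$ satisfies $\sum_j\norm{\sigma_j(u)/\norm u^2-I/n}_1\le\eps$.
\end{prb}

A solution is called an \emph{$\eps$-scaling}, and $v$ is \emph{scalable} if it has one for every $\eps>0$. Operator scaling is the case $d=2$. The \emph{capacity} of $v$ is the infimum of $\norm u^2$ over $g_j\in\mathrm{SL}(n)$. We use two facts from~\cite{BGO+18}:
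\begin{itemize}
\item A tuple is scalable iff its capacity is positive, iff some homogeneous $\mathrm{SL}(n)^d$-invariant polynomial of positive degree does not vanish on it.
\item A scalable tuple with integer entries has capacity at least $(kn^d)^{-2}$.
\end{itemize}

Our algorithm solves a more general problem. Partition $\{1,\dots,n\}$ into intervals, called blocks, and let $G$ be the group of invertible block-diagonal matrices. Let
\[
\pi(g)=g^{(1)}\otimes\dots\otimes g^{(d)},
\]
where for each $j$ we fix one of the choices $g^{(j)}=g$ and $g^{(j)}=(g^{-1})^T$. For block-diagonal Hermitian $H$ we have $\pi(e^H)=e^{\Pi(H)}$. Here $\Pi(H)=\sum_jH^{(j)}$, and $H^{(j)}$ is $H$ or $-H^T$ acting on the $j$-th factor. The \emph{moment map} $\mu(v)$ is the block-diagonal Hermitian matrix defined by
\[
\tr(\mu(v)H)=\sum_i\langle v_i,\Pi(H)v_i\rangle/\norm v^2 .
\]
Thus $\norm v^2\mu(v)$ is the block-diagonal part of a sum of $d$ terms, each equal to $\sigma_j(v)$ or $-\sigma_j(v)^T$. In particular $\norm{\mu(v)}_1\le d$.

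The target is a vector $p\in\R^n$ with $\sum_l|p_l|\le d$ that is non-decreasing within each block. Writing $g=QR$ with $Q$ unitary and $R$ upper triangular, we set
\[
\chi(g)=\sum_lp_l\ln|R_{ll}|^2,\qquad F(g)=\ln\norm{\pi(g)v}^2-\chi(g).
\]
Up to conventions, this is the objective used in~\cite{BFG+19}.

\begin{prb}[General scaling]\label{prb:general}
Given $\Delta\ge1$ and a tuple $v$ with $\norm v\le1$ and $\inf_gF(g)\ge-\Delta$, find $g\in G$ with $\norm{\mu(\pi(g)v)-\diag(p)}_1\le\eps$.
\end{prb}

Problem~\ref{prb:tensor} is the case of $d$ blocks of size $n$, with the $j$-th factor of every slice in the $j$-th block and $p_l=1/n$. Then $\inf F$ is the logarithm of the capacity. After normalizing a scalable tuple of $b$-bit integers, we can thus take $\Delta=O(b+\log kn)$.

Matrix scaling and balancing are the cases where all blocks have size one and the slices are $\sqrt{A_{ab}}\,e_a\otimes e_b$. There one can take $\Delta=1+\ln(1/A_{\min})$, where $A_{\min}$ is the smallest non-zero entry~\cite[Lemmas~A.5 and~6.1]{AGL+21}.

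For a function $\phi$ on $G$, define $\nabla\phi(g)$ by $\tr(\nabla\phi(g)H)=\frac{d}{dt}\phi(e^{tH/2}g)|_{t=0}$. All potentials below are unchanged when $g$ is multiplied on the left by a unitary in $G$.

\begin{lem}\label{lem:calc}
Let $g_t=e^{tH/2}g$ with $\norm H\le1$.
\begin{enumerate}
\item[(a)] For a non-zero slice $u$, the function $a(t)=\ln\norm{\pi(g_t)u}^2$ satisfies $a'(0)=\tr(\mu(\pi(g)u)H)$, $|a'|\le d$ and $0\le a''\le d^2$.
\item[(b)] We have $\nabla\chi(g)=Q\diag(p)Q^\dagger$ and $0\le-\frac{d^2}{dt^2}\chi(g_t)\le d$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The two derivatives are the mean and the variance of $\Pi(H)$ in the state $\pi(g_t)u$.

(b) It suffices to consider one block, say of size $n$. Let
\[
L_l=\ln\norm{ge_1\wedge\dots\wedge ge_l}^2=\sum_{l'\le l}\ln|R_{l'l'}|^2,
\]
and let $P_l$ project onto the span of $ge_1,\dots,ge_l$. The first derivative of $L_l$ is $\tr(P_lH)$. The second is $\norm{(I-P_l)HP_l}_F^2\le\min\{l,n-l\}$. Now use $-\chi=\sum_{l<n}(p_{l+1}-p_l)L_l-p_nL_n$. Summation by parts gives $\sum_l(p_{l+1}-p_l)\min\{l,n-l\}\le\sum_l|p_l|$.
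\end{proof}

\subsection{Input model and computational model}

Each slice is a list of $s$ pairs (position, value), and a query returns one pair. Queries may be made in superposition. Theorems~\ref{thm:upper} and~\ref{thm:lower} concern the dense case $s=n^d$, with the positions in their natural order.

When counting operations we allow classical-write, quantum-read memory (QCRAM), as in~\cite{AGL+21}. Unlike that paper, we do not track bit precision. Arithmetic, elementary functions and sampling from standard distributions have unit cost, and an eigendecomposition costs $O(n^3)$. Our query bounds do not rely on these conventions.

\section{Descent on sampled potentials}\label{sec:alg}

\begin{thm}\label{thm:general}
For fixed $d$, Problem~\ref{prb:general} can be solved with probability at least $2/3$ using $\Ot(\Delta^2s\sqrt{kn}/\eps)$ quantum queries. The number of arithmetic operations is
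\[
\Ot(\Delta^2s\sqrt{kn}/\eps)+(ns+n^3)\poly(\Delta,1/\eps,\log kn).
\]
\end{thm}

We begin by adding a block of size one with target $1$. We also add a tensor factor, in which every slice equals the unit vector of the new block. This leaves $F$ unchanged, and we keep the names $n$ and $d$ for the increased parameters. Zero slices play no role and are omitted from all sums. Define
\[
w_i(g)=\norm{\pi(g)v_i}^2,\qquad W=\sum_iw_i,\qquad f=W-\chi=F+W-\ln W .
\]
Then $f(I)\le1$ and $f\ge1-\Delta$. We have $\nabla f=W\mu(\pi(g)v)-Q\diag(p)Q^\dagger$, and the entry of this matrix in the new block is $W-1$. Hence
\begin{equation}\label{eq:finish}
\norm{\mu(\pi(Q^\dagger g)v)-\diag(p)}_1\le\norm{\nabla f(g)}_1+d\,|W-1|\le(d+1)\norm{\nabla f(g)}_1 .
\end{equation}
It therefore suffices to make $\nabla f$ small.

\subsection{The surrogate potentials}

Let $\Xi_1,\dots,\Xi_k$ be independent Poisson processes of rate one on $(0,\infty)$. For $q\in\{1,2\}$ put $\psi_q(x)=\max\{\ln x,0\}^q/q!$. Since $\int_0^\infty\psi_q(y/\xi)\,d\xi=y$, the sum $\sum_{\xi\in\Xi_i}\psi_q(y/\xi)$ is an unbiased estimate of $y$. It vanishes unless $\min\Xi_i<y$. Let
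\[
\mathcal Y=\bigl\{(\norm{(Z_1\otimes\dots\otimes Z_d)v_i}^2)_{i\le k}: Z_1,\dots,Z_d\in\C^{n\times n}\bigr\}.
\]
The next lemma says that these estimates are accurate on all of $\mathcal Y$ at once. It is proved in Appendix~\ref{app}.

\begin{lem}[Uniform approximation]\label{lem:uniform}
With probability at least $0.9$, the following holds for all $B\ge n$, all $q\in\{1,2\}$, and all $y,y'\in\mathcal Y$ with $\sum_iy_i\le B$ and $y\le y'\le3y$:
\[
\Bigl|\sum_i\frac{y_i'}{y_i}\sum_{\xi\in\Xi_i}\psi_q(y_i/\xi)-\sum_iy'_i\Bigr|=O\bigl(\sqrt{nB}\,\ln^5(kB)\bigr).
\]
Terms with $y_i=0$ are omitted.
\end{lem}

We assume this event from now on. Set $M_0=2\Delta+10$, $M=15M_0$, $C_d=(d+1)(3d+5)$, and
\[
J=\lceil\log_2(C_d/\eps)\rceil,\qquad\lambda=\frac{\eps}{C_d(J+1)},\qquad\eta=\frac{\lambda}{d^2M},\qquad\gamma_j=2^{-j}.
\]
For $0\le j\le J$, choose $N_j=\Ot(nM/\gamma_j^2)$ with $N_j\geq n$, so large that the error in Lemma~\ref{lem:uniform} for $B=MN_j$ is at most $\gamma_jN_j$. The $j$-th surrogate is
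\[
f_j(g)=\frac1{N_j}\sum_i\sum_{\xi\in\Xi_i}\psi_2\bigl(N_jw_i(g)/\xi\bigr)-\chi(g).
\]

\begin{lem}\label{lem:surrogate}
The function $f_j$ is convex along every curve $t\mapsto e^{tH/2}g$. Moreover:
\begin{enumerate}
\item[(a)] If $W(g)\le M$, then $|f_j(g)-f(g)|\le\gamma_j$ and $\norm{\nabla f_j(g)-\nabla f(g)}_1\le3d\gamma_j$.
\item[(b)] If $W(g)\le M_0$, then at most $2MN_j$ pairs $(i,\xi)$ with $\xi\in\Xi_i$ satisfy $\xi\le2eN_jw_i(g)$.
\item[(c)] If $W(g)\le M_0$ and $\norm H\le1$, then $f_j(e^{\eta H/2}g)\le f_j(g)+\eta\tr(\nabla f_j(g)H)+\lambda\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\psi_2(x)$ is convex and non-decreasing in $\ln x$, so convexity follows from Lemma~\ref{lem:calc}. Write $y_i=N_jw_i(g)$.

(a) The first claim is Lemma~\ref{lem:uniform} with $q=2$ and $y'=y$. For the second, fix $H$ with $\norm H\le1$ and let $\dot y_i$ be the derivative of $y_i$ in direction $H$. The derivative of $N_j(f_j-f)$ in this direction is
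\[
\sum_i\frac{\dot y_i}{y_i}\sum_{\xi\in\Xi_i}\psi_1(y_i/\xi)-\sum_i\dot y_i .
\]
We have $\dot y=\sum_{l=1}^d(y^{(l)}-2y)$, where $y^{(l)}_i=N_j\norm{(2I+H^{(l)})^{1/2}\pi(g)v_i}^2$. Each $y^{(l)}$ lies in $\mathcal Y$ and satisfies $y\le y^{(l)}\le3y$. Apply Lemma~\ref{lem:uniform} with $q=1$ to each $y^{(l)}$ and to $y$.

(b) Each such pair contributes at least $1$ to $\sum_{i,\xi}\psi_1(2e^2y_i/\xi)$. Since $2e^2M_0\le M$, this sum is at most $(M+1)N_j$.

(c) As $\eta\le1/d$, we have $W\le eM_0$ along the step. The function $f_j$ is continuously differentiable and piecewise smooth there. By Lemma~\ref{lem:calc}, its second derivative is at most
\[
d+\frac{d^2}{N_j}\sum_{i,\,\xi\le y_i}\bigl(1+\ln(y_i/\xi)\bigr)\le d+\frac{d^2}{N_j}\sum_{i,\xi}\psi_1(ey_i/\xi)\le2d^2M .
\]
The quadratic error term is thus at most $d^2M\eta^2=\lambda\eta$.
\end{proof}

\subsection{The algorithm}

We use two subroutines. Both are called only at points with $W(g)\le M_0$.
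\begin{itemize}
\item \texttt{FindSlices}$(g,j)$ returns a list of slices. The list contains every $v_i$ with $\min\Xi_i\le eN_jw_i(g)$, and no $v_i$ with $\min\Xi_i>2eN_jw_i(g)$.
\item \texttt{ApproxGradient}$(g,j)$ returns a block-diagonal Hermitian matrix within trace norm $\lambda$ of $\nabla f_j(g)$. It makes no queries, but needs a list that contains every $v_i$ with $\min\Xi_i\le N_jw_i(g)$.
\end{itemize}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Start with $g=I$. For each stage $j=0,1,\dots,J$, repeat the following.
\begin{enumerate}
\item At the start of the stage, and after every $\lfloor1/(d\eta)\rfloor$ steps, call \texttt{FindSlices}$(g,j)$.
\item Let $D=\texttt{ApproxGradient}(g,j)$. If $\norm D_1\le4(j+1)\lambda$, end the stage.
\item Otherwise take the step $g\leftarrow e^{-\eta\sgn(D)/2}g$.
\end{enumerate}
After stage $J$, write $g=QR$ and return $R$.}}
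\end{center}

Here $\sgn$ is applied to the eigenvalues of $D$. Between two calls to \texttt{FindSlices} each $w_i$ grows by a factor of at most $e$, so \texttt{ApproxGradient} always has the list it needs.

\subsection{Potential argument}

We say that $t$ steps have \emph{length} $t\eta$.

\begin{lem}\label{lem:length}
Suppose that all subroutine calls succeed. Then every iterate satisfies $W\le M_0$. Stage $0$ has length at most $(\Delta+2)/(2\lambda)$, and stage $j\ge1$ has length at most $6\gamma_j/\lambda$. The output solves Problem~\ref{prb:general}.
\end{lem}
\begin{proof}
Consider a step of stage $j$ from a point with $W\le M_0$, and let $H=-\sgn(D)$. Then $\tr(\nabla f_j\,H)\le-\norm D_1+\lambda$. By Lemma~\ref{lem:surrogate}(c), the step decreases $f_j$ by at least $(4j+2)\lambda\eta$.

We prove $W\le M_0$ by induction. The new point has $W\le eM_0$, so Lemma~\ref{lem:surrogate}(a) applies to it. Each surrogate has only decreased during its own stage. Hence at the new point
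\[
f\le f(I)+2\sum_j\gamma_j\le5 .
\]
This gives $W-\ln W=f-F\le\Delta+5$, and so $W\le M_0$.

During stage $0$ the surrogate can decrease by at most $\Delta+2$, which bounds the length of that stage. Now let $j\ge1$, let $g_0$ be the first point of stage $j$, and let $g$ be the point reached after length $\ell$. Then
\[
f_j(g)\le f_j(g_0)-(4j+2)\lambda\ell .
\]
The singular values of $gg_0^{-1}$ lie in $[e^{-\ell/2},e^{\ell/2}]$. So $g=Ue^{H/2}g_0$ with $U\in G$ unitary and $\norm H\le\ell$. The previous stage ended at $g_0$, so $\norm{\nabla f_{j-1}(g_0)}_1\le(4j+1)\lambda$. Convexity of the \emph{previous} surrogate gives
\[
f_{j-1}(g)\ge f_{j-1}(g_0)-(4j+1)\lambda\ell .
\]
At both $g$ and $g_0$, the two surrogates differ by at most $\gamma_j+\gamma_{j-1}=3\gamma_j$. Subtracting the two inequalities gives $\lambda\ell\le6\gamma_j$.

At the final point, $\norm{\nabla f}_1\le(4J+5)\lambda+3d\gamma_J\le\eps/(d+1)$. The last claim follows from~\eqref{eq:finish}.
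\end{proof}

\subsection{Query and time complexity}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:length} there are $\Ot(\Delta^2/\eps^2)$ subroutine calls. With logarithmic overhead, all of them succeed with probability at least $0.9$. We abort the algorithm if it exceeds any of the bounds derived here.

By Lemma~\ref{lem:find} below, a call to \texttt{FindSlices} in stage $j$ makes
\[
\Ot\bigl(s\sqrt{kMN_j}\bigr)=\Ot\bigl(\Delta s\sqrt{kn}/\gamma_j\bigr)
\]
queries. By Lemma~\ref{lem:length}, and since $\gamma_j\geq\lambda$, that stage makes $O(\Delta\gamma_j/\lambda)$ such calls. So each of the $J+1$ stages makes $\Ot(\Delta^2s\sqrt{kn}/\eps)$ queries. The operation count follows from Lemmas~\ref{lem:find} and~\ref{lem:grad}.
\end{proof}

Theorem~\ref{thm:upper} follows by taking $s=n^d$ and $\Delta=\mathrm{polylog}(kn)$, and by reading the whole input when that is cheaper. For the operation count, note that $ns+n^3\le2s\sqrt{kn}$ when $k\ge n$.

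\section{Implementations of the subroutines}\label{sec:sub}

The numbers $\min\Xi_i$ are independent exponential variables, and we need them in superposition. They do not depend on the input, so they cost no queries. They also need not be written down. Apers and de Wolf~\cite{AW22} show that a time-$T$ quantum algorithm with access to a long random string can be simulated in time $\Ot(T)$, using a hash function stored in QCRAM. The later points of $\Xi_i$ are generated classically when first needed, and then stored.

\begin{lem}\label{lem:find}
\texttt{FindSlices} can be implemented with $\Ot(s\sqrt{kMN_j})$ queries and $\Ot(s\sqrt{kMN_j}+n^3)$ operations.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:JL} with constant $\delta$ to the tensors $\pi(g)v_i$, and store the matrices $\Gamma_lg^{(l)}$ in QCRAM. These matrices have logarithmically many rows. After multiplying by a constant, we obtain estimates $\hat w_i\in[w_i,2w_i]$ for all $i$ with high probability. Each estimate takes $O(s)$ queries and $\Ot(s)$ operations.

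By Lemma~\ref{lem:surrogate}(b), at most $K=\min\{k,2MN_j\}$ indices pass the test $\min\Xi_i\le eN_j\hat w_i$. Repeated Grover search finds them all with $\Ot(\sqrt{kK})$ tests~\cite{BHMT02}. Reading the slices found takes $sK\le s\sqrt{kK}$ more queries.
\end{proof}

\begin{lem}\label{lem:grad}
\texttt{ApproxGradient} can be implemented classically with $(ns+n^3)\poly(\Delta,1/\eps,\log kn)$ operations.
\end{lem}
\begin{proof}
Let $u_i=\pi(g)v_i$ and $\alpha_i=N_j^{-1}\sum_{\xi\in\Xi_i}\psi_1(N_jw_i/\xi)$. Then
\[
\nabla f_j=\sum_i\alpha_i\,\mu(u_i)-\nabla\chi .
\]
Only the $O(MN_j)$ listed slices can have $\alpha_i\ne0$, and $\sum_i\alpha_i=O(M)$. Let $\delta$ be a small constant times $\lambda/M$. Using Lemma~\ref{lem:JL}, compute estimates $\hat w_i$ within a factor $e^\delta$ of $w_i$ for the listed slices. By Lemma~\ref{lem:surrogate}(b), the corresponding values $\hat\alpha_i$ satisfy $\sum_i|\hat\alpha_i-\alpha_i|=O(\delta M)$. It remains to estimate $\sum_i\hat\alpha_i\sigma_l(u_i)/\hat w_i$, for each $l\le d$, to trace norm $O(\delta M)$.

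Sample $i$ with probability proportional to $\hat\alpha_i$. Contract $u_i/\sqrt{\hat w_i}$ with independent standard Gaussian vectors in all factors except the $l$-th. The resulting vector $x$ satisfies $\E[xx^\dagger\mid i]=\sigma_l(u_i)/\hat w_i$ and $\E\norm x^4=O(1)$. Computing $x$ takes $O(s+n^2)$ operations, because in the contracted factors the group element can be applied to the Gaussian vectors instead of the slice.

With probability $0.9$, the average of $O(n/\delta^2)$ samples of $xx^\dagger$ is within $\delta/\sqrt n$ of its mean in Frobenius norm, and hence within $\delta$ in trace norm. To amplify this, repeat logarithmically often and keep an estimate that is within $2\delta$ of most of the others.
\end{proof}

\begin{rem}
Replacing Grover search by a scan gives a classical algorithm that makes $\Ot(\Delta/\eps)$ passes over the input and stores $\Ot(\Delta^2n/\eps^2)$ slices at a time.
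\end{rem}

\section{A quantum query lower bound}\label{sec:lower}

We now return to Problem~\ref{prb:tensor}. Throughout this section $s=n^d$ and $h=\lfloor n/2\rfloor$.

\subsection{Hiding a tensor in a slice}

We write $|x|$ for the sum of the absolute values of the entries of $x$. By Kashin's theorem~\cite{Kas77}, there is a real $h\times n$ matrix $V$ with orthonormal rows such that $|V^Ty|=\Omega(\sqrt n\,\norm y)$ for all $y$. The matrix $B=V^{\otimes d}$ then satisfies
\begin{equation}\label{eq:spread}
|B^Ty|\ge c\sqrt s\,\norm y\qquad\text{for all }y,
\end{equation}
with a constant $c>0$ (cf.~\cite{IS10}). To see this, suppose that $B_1$ and $B_2$ have this property with parameters $(c_1,s_1)$ and $(c_2,s_2)$. For a matrix $Y$ and a standard Gaussian vector $\gamma$,
\[
|B_1^TYB_2|\ge c_2\sqrt{s_2}\sum_a\norm{\mathrm{row}_a(B_1^TY)}\ge c_2\sqrt{s_2}\,\E|B_1^TY\gamma|\ge c_1c_2\sqrt{s_1s_2/3}\,\norm Y_F .
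\]
Induction on $d$ gives~\eqref{eq:spread}.

\begin{lem}\label{lem:hide}
Let $0<\beta<1/10$, and let $T_1,\dots,T_L\in(\R^h)^{\otimes d}$ have norms in $(2\beta,2]$. There is a partial function $\varphi$, from strings over a finite alphabet to $\{0,1\}$, with the following properties.
\begin{enumerate}
\item[(a)] An input with value $z$ determines tensors $A_1,\dots,A_L\in(\R^n)^{\otimes d}$ with $\norm{BA_l-zT_l}\le\beta$ and $\norm{A_l}\le\poly(n,L,1/\beta)$. Each entry of each $A_l$ depends on two input symbols.
\item[(b)] For $z\in\{0,1\}$ there is a distribution $\mathcal D_z$ on strings under which $\varphi=z$ with probability at least $1-\beta$. No quantum algorithm with $q\le c^2s/8$ queries distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage more than $\beta$.
\end{enumerate}
In particular, the bounded-error quantum query complexity $\mathrm Q(\varphi)$ is $\Omega(s)$.
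\end{lem}
\begin{proof}
Let $\rho_0$ be a probability density on $\R$ with variance $O(\tau^{-2})$ whose Fourier transform is supported in $[-\tau,\tau]$. A rescaling of $(\sin x/x)^4$ will do. For each $l$, draw $x_l\in\R^s$ from the product density $\rho=\rho_0^{\otimes s}$ and put $b_l=Bx_l-zT_l$.

Clip all these numbers to a polynomial range and round them to inverse-polynomial precision, obtaining $\tilde x_l$ and $\tilde b_l$. The string has one symbol for each of the $s$ positions, holding the entries of $\tilde x_1,\dots,\tilde x_L$ at that position. One further symbol holds all the $\tilde b_l$. This defines $\mathcal D_z$.

Put $A_l=\tilde x_l-B^T\tilde b_l$, and let $\varphi=z$ on the strings that satisfy $\norm{BA_l-zT_l}\le\beta$ for all $l$. Since $BB^T=I$, a suitable range and precision give (a) and the first claim of (b), provided that $1/\tau\le\poly(n,L,1/\beta)$.

For indistinguishability, a hybrid argument reduces to $L=1$ at the cost of a factor $L$ in the advantage. So drop the index $l$ and fix $b$. The acceptance probability $a_b(x)$ is a finite sum of bounded functions, each depending on at most $2q$ coordinates of $x$~\cite{BBC+01}. The Fourier transform of $a_b\rho$ therefore vanishes at every frequency with more than $2q$ coordinates outside $[-\tau,\tau]$. If it does not vanish at $B^Ty$, then~\eqref{eq:spread} gives
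\[
c\sqrt s\,\norm y\le s\tau+\sqrt{2q}\,\norm y,\qquad\text{so}\qquad\norm y\le2\sqrt s\,\tau/c .
\]
The push-forward of $a_b\rho$ under $B$ thus has a continuous density $H_b$ whose Fourier transform is supported on $\{y:|\langle y,T\rangle|\le\omega\}$, where $\omega=4\sqrt s\,\tau/c$. Also $0\le H_b\le H$, where $H$ is the density of $Bx$.

Fix a Schwartz function $K_0$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$, and put $K(t)=\omega K_0(\omega t)$. Then $H_b(w)=\int K(t)H_b(w+tT)\,dt$ for all $w$. The acceptance probability under $\mathcal D_z$ is $\int H_b(b+zT)\,db$. The advantage is therefore at most
\[
\iint|K(t-1)-K(t)|\,H(b+tT)\,db\,dt=\int|K(t-1)-K(t)|\,dt=O(\omega).
\]
Take $\tau$ to be a small constant times $\beta/(L\sqrt s)$.
\end{proof}

\subsection{Rigid tuples}

An $\eps$-scaling can be arbitrarily ill-conditioned, and so it could magnify the components of $A_l$ that $B$ ignores. We control this by adding public random slices. Let $n^{-1/2}\le\eps\le1/(4d)$ and $r=\lceil\eps n\rceil$. Call a tuple $u$ \emph{rigid} if
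\begin{itemize}
\item[(R1)] $\norm{\sigma_j(u)}\le C_0/n$ for all $j$, and
\item[(R2)] $\norm{(P_1\otimes\dots\otimes P_d)u}^2\ge c_0\prod_j(\rank P_j/n)$ for all orthogonal projections $P_j$ of rank at least $r$.
\end{itemize}
The constants $c_0,C_0$ depend only on $d$. We choose them so that the tuples constructed below satisfy (R1) and (R2) with a factor $4$ to spare. These tuples then remain rigid under perturbations of norm $n^{-d}$.

\begin{lem}\label{lem:random}
Let $t=\lceil C_1n\ln n/r^{d-1}\rceil$ for a large constant $C_1$. Let $u$ consist of $t$ slices with independent real Gaussian entries of variance $1/(ts)$. Let $T$ be a fixed real $t$-tuple with $\norm{\sigma_j(T)}\le1/n$ for all $j$. With probability $1-o(1)$, both $u$ and $u+T$ are rigid. If $t=1$, then also $|\langle u,x_1\otimes\dots\otimes x_d\rangle|=O(\sqrt{n\ln n/s})$ for all unit vectors $x_j$.
\end{lem}
\begin{proof}
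Property (R1) is the standard bound on the norm of an $n\times tn^{d-1}$ Gaussian matrix.

For fixed projections of rank $r$, the squared norm in (R2) is a Gaussian quadratic form with mean $(r/n)^d$ and eigenvalues in $[0,1/(ts)]$. It falls below half its mean with probability $e^{-\Omega(tr^d)}$. By Anderson's inequality, shifting by $T$ does not increase this probability. An $n^{-d}$-net of the $d$-tuples of rank-$r$ projections has size $e^{O(rn\ln n)}$, so a union bound proves (R2) for rank $r$. Larger ranks follow by averaging over random subspaces of dimension $r$.

The last claim follows from the Gaussian tail bound and the corresponding net of unit vectors.
\end{proof}

Whether $(g_j)$ is an $\eps$-scaling depends only on the matrices $X_j=g_j^\dagger g_j$, so we also call $X=(X_j)$ an $\eps$-scaling. Let $\sigma_j(u,X)$ be the $j$-th marginal of $(X_1^{1/2}\otimes\dots\otimes X_d^{1/2})u$. Let $S(u,X)$ be the first marginal computed with $X_1$ replaced by $I$. Then $\sigma_1(u,X)=X_1^{1/2}S(u,X)X_1^{1/2}$.

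\begin{lem}\label{lem:clip}
There are constants $\Lambda,C_2$ and a map $X\mapsto Y$, not depending on $u$, with the following property. If $X$ is an $\eps$-scaling of a rigid tuple $u$, then $\Lambda^{-1}I\preceq Y_j\preceq\Lambda I$ for all $j$, and
\begin{equation}\label{eq:clip}
\norm{S(u,Y)-WY_1^{-1}/n}_1\le C_2\eps\qquad\text{for some }W\in\R .
\end{equation}
\end{lem}
\begin{proof}
Let $m=\lceil n/(4d)\rceil$, and rescale each $X_j$ so that its $m$-th largest eigenvalue is $1$. Let $W$ be the squared norm of the scaled tuple. For every projection $P$, we have $|\tr(P\sigma_j(u,X))-W\rank P/n|\le\eps W$.

Deleting the top $m-1$ eigenvectors in every factor removes at most $(1/4+\eps)W\le W/2$ of the squared norm. What remains is at most $\norm u^2\le C_0$, so $W\le2C_0$. On the other hand, (R2) for the top $m$ eigenvectors gives $W\ge c_0(4d)^{-d}$.

Let $a$ be the $r$-th largest eigenvalue of $X_j$. Apply (R2) to the top $r$ eigenvectors in factor $j$ and the top $m$ in the other factors. This gives
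\[
a\,c_0\,\frac rn\,(4d)^{1-d}\le W\Bigl(\frac rn+\eps\Bigr)\le2W\frac rn ,
\]
so $a=O(1)$. Obtain $X'_j$ from $X_j$ by setting the top $r$ eigenvalues to zero. Then $\norm{X'_j}=O(1)$. The matrix $\sigma_j(u,X')$ arises from $\sigma_j(u,X)$ by subtracting a positive semidefinite matrix of trace $O(\eps)$, and then compressing to a subspace of codimension $r$. Hence
\[
\norm{\sigma_j(u,X')-WI/n}_1=O(\eps).
\]

By (R1), $\sigma_j(u,X')\preceq O(1/n)X'_j$. So for a small constant $\lambda_0$, this marginal is at most $W/(2n)$ on the span of the eigenvectors of $X'_j$ with eigenvalue below $\lambda_0$. That span must then have dimension $O(\eps n)$. Obtain $Y_j$ by raising these eigenvalues to $\lambda_0$.

Replace $X'$ by $Y$ one factor at a time, and use (R1) again. For $j\ne1$, the first marginal changes by a positive semidefinite matrix of trace $O(\eps)$. For $j=1$, it changes by a matrix of rank $O(\eps n)$ and norm $O(1/n)$. Thus $\norm{\sigma_1(u,Y)-WI/n}_1=O(\eps)$. Multiplying on both sides by $Y_1^{-1/2}$ gives~\eqref{eq:clip}.
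\end{proof}

\subsection{Operator scaling and tensor scaling}

We use two known facts about partial functions with Boolean output over finite alphabets.
\begin{itemize}
\item[(F1)] If $\theta$ is a partial function of Boolean variables, then $\mathrm Q(\theta\circ\varphi)=\Omega(\mathrm Q(\theta)\mathrm Q(\varphi))$~\cite{HLS07,LMR+11}.
\item[(F2)] Given $K$ inputs to a function $\phi$, computing $99\%$ of the $K$ values correctly with probability at least $0.6$ takes $\Omega(K\,\mathrm Q(\phi))$ queries. This follows from~\cite[Theorem~5.5]{LR13}; see the proof of~\cite[Theorem~2.1]{GN22}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume first that $k\ge4$.

\emph{Parameters.} Increasing $\eps$ only makes the problem easier. Raising it to $\min\{\eps_0,\sqrt{n/k}\}$, if it is smaller than that, does not change the claimed bound, so we do this. Let $D=\lfloor(\eps_0/\eps)^2\rfloor$. Let $E$ be the edge set of $\lfloor h/(2D)\rfloor$ disjoint copies of the complete bipartite graph $K_{D,D}$, with vertices in $\{1,\dots,h\}$.

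We divide the edges into $K$ \emph{bundles}. If $\eps<\eps_0$, then $|E|\le k/4$, and each edge is its own bundle. If $\eps=\eps_0$, then $E$ is a matching. We split it into $K=\min\{|E|,\lfloor k/4\rfloor\}$ bundles of equal size, deleting at most half of the edges from $E$. In both cases $K=\Theta(\min\{k,n/\eps^2\})$ and $|E|=\Theta(nD)$. Put $\kappa=\lfloor k/(4K)\rfloor\ge1$. The number $t$ in Lemma~\ref{lem:random} is at most $k/2$; this is where $k\ge C\ln n$ is needed for $d=2$.

\emph{Ideal instances.} Choose independent random signs $\rho_{ab}$ for the edges $(a,b)\in E$. For a bundle $e$ and $z\in\{\pm1\}$, let
\[
T_{e,z}=|E|^{-1/2}\sum_{(a,b)\in e}(e_a+z\rho_{ab}e_b)\otimes e_a^{\otimes(d-1)} .
\]
For $z\in\{\pm1\}^K$, let $u^z$ consist of a fixed rigid $t$-tuple from Lemma~\ref{lem:random}, together with the slices $T_{e,z_e}$. Every bundle is a matching, so the new slices add at most $2D/|E|=O(1/n)$ to the norm of each marginal. Hence $u^z$ is rigid.

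\emph{Decoding.} Suppose that $Y$ satisfies the conclusion of Lemma~\ref{lem:clip} for both $u^z$ and $u^{z'}$, with numbers $W$ and $W'$. Let $\Sigma=S(u^z,Y)-S(u^{z'},Y)$. This matrix has zero diagonal. For an edge $(a,b)$ in bundle $e$,
\[
\Sigma_{ab}=\frac{(z_e-z'_e)\rho_{ab}}{|E|}\prod_{j\ge2}(Y_j)_{aa}.
\]
By~\eqref{eq:clip}, $\Sigma$ is within $O(\eps)$ of $(W-W')Y_1^{-1}/n$ in trace norm. Taking traces gives $W-W'=O(\eps)$, and therefore $\norm\Sigma_1=O(\eps)$.

On each copy of $K_{D,D}$, the numbers $z_e\rho_{ab}$ form a uniformly random sign matrix, whose expected norm is $O(\sqrt D)$. Call the copy \emph{good} if this norm is at most $C_3\sqrt D$. For a large constant $C_3$, Markov's inequality shows that with probability $0.98$ all but a $1/200$ fraction of the copies are good. Let $Z$ have entries $Z_{ab}=z_e\rho_{ab}$ on the good copies and zeros elsewhere. Let $\delta|E|$ be the number of edges in good copies whose bundle has $z_e\ne z'_e$. Then
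\[
2\Lambda^{1-d}\delta\le\tr(Z^T\Sigma)\le C_3\sqrt D\,\norm\Sigma_1=O(\eps_0).
\]
The constants here do not depend on $\eps_0$, so we can choose $\eps_0$ such that $\delta\le1/200$. Then $z$ and $z'$ agree on $99\%$ of the bundles.

\emph{The actual input.} Apply Lemma~\ref{lem:hide} to the $2K$ tensors $T_{e,\pm1}$, with $\beta=(kn)^{-10d}$. Give each bundle $2\kappa$ \emph{slots}, half labelled $+1$ and half labelled $-1$. Each slot holds an input to $\varphi$. We promise that exactly one slot of each bundle has value $1$, and we let $z_e$ be its label. Finding which half of $2\kappa$ bits contains the unique $1$ takes $\Omega(\sqrt\kappa)$ quantum queries. By (F1) and (F2), computing $99\%$ of $z$ therefore takes
\[
\Omega(K\sqrt\kappa\,s)=\Omega(s\sqrt{kK})=\Omega\bigl(s\min\{k,\sqrt{kn}/\eps\}\bigr)
\]
queries. We reduce this task to scaling.

Extend $V$ to an orthogonal $n\times n$ matrix $O$, and let $g_0=\diag(I_h,\zeta I_{n-h})\,O$. We identify $\R^h$ with the first $h$ coordinates of $\R^n$. For a small enough $\zeta=1/\poly(kn)$, every tensor $A$ from Lemma~\ref{lem:hide}(a) satisfies $\norm{g_0^{\otimes d}A-BA}\le\beta$. Form a $k$-tuple as follows:
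\begin{itemize}
\item take the $t$ public slices, multiplied by $(g_0^{-1})^{\otimes d}$;
\item for each slot of bundle $e$ with label $\pm1$, take the tensor $A$ that the slot determines for $T_{e,\pm1}$;
\item fill up with zero slices.
\end{itemize}
Multiply the tuple by a large $\Gamma=\poly(kn)$ and round to integers. Finally, add an independent random integer from $\{1,\dots,100n^2\}$ to each entry of the first slice. Call the result $v$. Its entries have $O(\log kn)$ bits, and each can be computed with $O(1)$ queries to the slots. Up to the order of the slices and the presence of zero slices, $\tilde u=g_0^{\otimes d}v/\Gamma$ is within $n^{-d}$ of $u^z$. In particular $\tilde u$ is rigid.

The random integers ensure that $v$ is scalable with probability $0.99$. Indeed, by Schur--Weyl duality, the degree-$n^2$ invariants of one slice correspond to the $S_{n^2}$-invariant vectors in $[\nu]^{\otimes d}$, where $[\nu]$ is the irreducible representation for the $n\times n$ square partition. Such vectors exist in $[\nu]^{\otimes2}$, because $[\nu]$ is self-dual. They exist in $[\nu]^{\otimes3}$, because $\nu$ is self-conjugate~\cite{BB04}. So they exist for every $d\ge2$. By the Schwartz--Zippel lemma, a non-zero invariant of degree $n^2$ vanishes on the first slice with probability at most $0.01$.

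Now run the scaling algorithm on $v$. An $\eps$-scaling $(g_j)$ of $v$ gives the $\eps$-scaling $(g_jg_0^{-1})$ of $\tilde u$, and Lemma~\ref{lem:clip} turns this into a tuple $Y$. Since $Y$ is bounded, \eqref{eq:clip} also holds for $u^z$, with constant $C_2+1$. Output any $z'$ for which it holds with this constant. With probability at least $2/3-0.01-0.02>0.6$, the output agrees with $z$ on $99\%$ of the bundles. This proves the quantum lower bound for $k\ge4$.

\emph{The case $d\ge3$ and $k\le3$.} Take $\eps=\eps_0$, so that $t=1$, and let $T=n^{-1/2}\sum_{a\le h}e_a^{\otimes d}$. Let $u$ be as in Lemma~\ref{lem:random}. Apply Lemma~\ref{lem:hide} to $T$, and use the single slice $(g_0^{-1})^{\otimes d}u+A$, padded and made integral as above. If $\varphi=z$, a scaling yields a bounded $Y$ satisfying~\eqref{eq:clip} for $u+zT$, again with constant $C_2+1$.

We claim that no such $Y$ works for both values of $z$. Suppose one does, and let $\Sigma=S(u+T,Y)-S(u,Y)$. The last $n-h$ diagonal entries of $\Sigma$ vanish. So the two values of $W$ differ by $O(\eps_0)$, and $\tr\Sigma=O(\eps_0)$. But the last claim of Lemma~\ref{lem:random} bounds the cross terms between $u$ and $T$, giving
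\[
\tr\Sigma\ge\Lambda^{1-d}h/n-O(\sqrt{\ln n/n}).
\]
This is a contradiction for small $\eps_0$. A scaling therefore determines $\varphi$, and finding one takes $\Omega(s)$ queries.

\emph{Classical algorithms.} We may assume $k\ge4$ and $\eps=\eps_0$. In each bundle choose the slot with value $1$ uniformly at random, and draw the slot contents from $\mathcal D_0$ and $\mathcal D_1$. Call a slot \emph{opened} once it has received $\lfloor c^2s/8\rfloor$ queries. Suppose that the reduction makes at most $c'ks$ queries, and pick a random bundle $e$. For a small enough constant $c'$, more than $\kappa/100$ of its slots are opened with probability at most $0.01$.

Compare the real run with a run in which the chosen slot of $e$ is drawn from $\mathcal D_0$ instead. By Lemma~\ref{lem:hide}(b), the two runs have statistical distance at most $\beta$ until that slot is opened. The second run is independent of which slot was chosen. In that run, the chosen slot is among the first $\lfloor\kappa/100\rfloor$ opened slots of $e$ with probability at most $0.01$, and its label is guessed with probability $1/2$. The real run therefore outputs $z_e$ with probability at most $0.52+2\beta$. On the other hand, the reduction outputs $z_e$ with probability at least $0.99\cdot0.6-k\beta$, a contradiction.
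\end{proof}

\appendix
\section{Proof of the uniform approximation lemma}\label{app}

We need two standard tools. The first is that $m$ polynomials of degree at most $2d$ in $\nu$ real variables take at most $O(m)^\nu$ different sign vectors~\cite{War68,PR93}. The second is Bernstein's inequality for Poisson processes. If $|u|\le b$ and $u$ is supported on a set of measure $m$, then
\begin{equation}\label{eq:bern}
\Pr\Bigl[\Bigl|\sum_{\text{points}}u-\int u\Bigr|>b\bigl(\sqrt{2mx}+x\bigr)\Bigr]\le2e^{-x}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
It suffices to treat $B=2^an$ for integers $a\ge0$. Fix such a $B$ and $q\in\{1,2\}$, and put $\ell=\ln(100kB)$. We regard the processes $\Xi_i$ as one Poisson process on $\{1,\dots,k\}\times(0,\infty)$. For an admissible pair $(y,y')$ let
\[
u_{y,y'}(i,\xi)=\frac{y_i'}{y_i}\,\psi_q(y_i/\xi).
\]
Its integral is $\sum_iy_i'$. We must bound the difference between its sum and its integral.

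\emph{Truncation.} With probability at least $0.98$, there is no point with $\xi<1/(100k)$, and there are at most $100$ points with $\xi\le1/k$. This event does not depend on $B$. On it, replacing $y_i$ and $y'_i$ by their maxima with $1/k$ changes both the sum and the integral by $O(1)$, and preserves $y\le y'\le3y$. Restricting to $\xi\ge1/(100k)$ leaves the sum unchanged, and changes the integral by $O(\ell^2)$. We make both changes from now on.

We then have $|u_{y,y'}|=O(\ell^2)$, and the support of $u_{y,y'}$ has measure at most $B+1$. If the logarithms of the coordinates of two pairs differ by $O(\delta)$, then their functions differ pointwise by $O(\delta\ell^2)$.

\emph{Nets.} Let $\frac12\sqrt{n/B}\le\delta\le1$. By Lemma~\ref{lem:JL}, every vector in $\mathcal Y$ is coordinatewise within a factor $e^\delta$ of a vector
\[
\bigl(\norm{(Z_1\otimes\dots\otimes Z_d)v_i}^2\bigr)_{i\le k}
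\]
in which each $Z_j$ has only $O(\ell/\delta^2)$ rows. The coordinates of this vector are polynomials of degree $2d$ in $O(n\ell/\delta^2)$ real variables. Compare them with the $O(\ell/\delta)$ thresholds of the form $e^{m\delta}/k$ that cover the range $[1/k,9B]$. By the bound on sign vectors, these comparisons have $\exp(O(n\ell^2/\delta^2))$ possible outcomes.

Choose one representative pair for each combination of outcomes that occurs for some admissible $(y,y')$. This gives a set $\mathcal N_\delta$ of $\exp(O(n\ell^2/\delta^2))$ pairs. After truncation, the logarithms of the coordinates of any pair differ by at most $3\delta$ from those of its representative.

\emph{Chaining.} Use the scales $\delta=1,\frac12,\frac14,\dots,\delta_*$, where $\frac12\sqrt{n/B}<\delta_*\le\sqrt{n/B}$. Write $u_{y,y'}$ as the function of its representative at scale $1$, plus the differences between its representatives at consecutive scales, plus a remainder.

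The term at scale $\delta$ is one of $\exp(O(n\ell^2/\delta^2))$ fixed functions. Each of them is bounded by $O(\delta\ell^2)$ and has support of measure $O(B)$. Apply~\eqref{eq:bern} with $x$ a large multiple of $n\ell^2/\delta^2$. For all these functions simultaneously, the sum and the integral differ by
\[
O\bigl(\ell^3\sqrt{nB}+\ell^4n/\delta\bigr)=O\bigl(\ell^4\sqrt{nB}\bigr).
\]

The remainder is bounded by $O(\delta_*\ell^2)$. It is supported on the set $\{(i,\xi):\xi\le e^3\bar y_i\}$, where $(\bar y,\bar y')\in\mathcal N_{\delta_*}$ is the last representative. This set has measure $O(B)$. By~\eqref{eq:bern} for its indicator function, with the same choice of $x$, it contains $O(B\ell^2)$ points, simultaneously for all representatives. The remainder therefore contributes $O(\delta_*B\ell^4)=O(\ell^4\sqrt{nB})$.

There are $O(\ell)$ scales, so the total error is $O(\ell^5\sqrt{nB})$. The failure probability for this $B$ and $q$ is at most $e^{-\ell^2}$. These probabilities sum to less than $0.01$.
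\end{proof}

\end{document}
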